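\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\Ran}{\operatorname{Ran}}

\title{\LARGE\bf Partial Observability with an Unknown Remainder for Finite Difference Waves in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well finitely many modes of a space-discretized wave equation can be observed when the rest of the state is unknown. The domain is Lipschitz, in any dimension, and the wave speed is smooth. The observed region contains a neighborhood of the boundary and meets every ray. For a sufficiently long observation time, all modes with frequency up to $\delta/h$ are proved to be uniformly observable, with no restriction on the remainder. Equivalently, the unmodified finite difference scheme has uniformly bounded exact controls for low frequency data. This extends a one-dimensional theorem of Micu. Suppose in addition that the edge of the observed region is tangent to a coordinate hyperplane at a point near which the speed is constant. Then the unobservability index is not consistent, however long the observation. For long times, a bound $M_h\to\infty$ on the state restores consistency if and only if $h\log M_h\to0$.
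\end{abstract}

\section{Introduction}
In data assimilation one often needs only a few modes of a large state. Kang and Xu \cite{KX} measure their observability by the worst estimation error compatible with a given sensor error. The other state variables are left free, or are constrained by prior knowledge. For a PDE this quantity has to be computed from a discretization, and a convergent discretization of a wave equation can lose its observability \cite{GLL,IZ,Z05}. Kang \cite{K} proposed partial observability as a notion that survives discretization, and proved a consistency theorem; see also \cite{KXG}. That theorem assumes that the state lies in the space for estimation, so that the remainder is zero. The case of an unknown remainder is the subject of this paper.

The dual question asks whether a scheme can be driven \emph{exactly} to rest from low frequency data with bounded controls, and whether the controls of least norm converge to that of the PDE. Micu \cite{M} proved boundedness for the finite difference string, and Lissy and Roven\c{t}a \cite{LR} obtained the optimal range of frequencies. These are the closest earlier results. They rest on scalar moment problems with explicit eigenvalues. Work on the two-dimensional equation is announced in \cite{MRT} and may overlap with our example on the square. The other multidimensional results known to us filter the solutions, control only a projection of the state, or modify the scheme \cite{Z99,IgZ,EZ}.

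We treat variable speeds and general domains, with an observed region that contains a neighborhood of the boundary and meets every ray. The conclusions are as follows.
\begin{itemize}
\item For long observation times, an arbitrary remainder costs at most a fixed amount of time (Theorems \ref{t1} and \ref{t2}). In particular, Micu's theorem holds without separation of variables.
\item Under a local tangency condition, the loss of observability never vanishes (Theorem \ref{t3}). For infinitely many modes, neither the index nor the control of least norm converges to its counterpart for the PDE.
\item Under the same conditions, a growing prior bound on the state restores consistency exactly when it is subexponential in $1/h$ (Corollary \ref{c1}).
\end{itemize}

Several tools are borrowed. Mesh dependent cutoffs are of Ehrenpreis type \cite{H}, and localization of an output in time frequency is used in \cite{IgZ}. Unique continuation by marching across a grid appears in \cite{CZ}. The resolvent test is from \cite{BZ,Mi}, and semiclassical measures on lattices are developed in \cite{Ma}. The last step of Lemma \ref{l5} adapts the microlocal proof of Holmgren's theorem due to H\"ormander, Kashiwara and Sj\"ostrand \cite{H,S}.

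Section \ref{s2} describes the difficulties caused by the remainder, and Section \ref{s3} formulates the problem. An abstract theorem is proved in Section \ref{s4} and applied to wave equations in Section \ref{s5}. Inconsistency is proved in Section \ref{s6}. Three examples are given in Section \ref{s7}.

\section{Some issues caused by the remainder}\label{s2}
Consider a wave observed on a region $\omega$, and suppose that one mode is to be estimated. If the remainder is zero, an arbitrarily short record determines the amplitude. Now allow a remainder. If $\omega$ is not dense and the record is short, some solutions vanish on $\omega$ throughout the record and still have a nonzero component along the mode. The mode is then unobservable. Thus setting the remainder to zero can change an infinite index into a finite one.

A second issue belongs to the discretization. Grid waves with unit speed and mesh size $h$ have the form $e^{i(\xi\cdot x+\sigma t)/h}$, where
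$$\sigma^2=\sum_{j=1}^d4\sin^2(\xi_j/2).$$
Their group velocity vanishes at $\xi=(\pi,0,\dots,0)$. Packets near this wave number barely move, so they can have a very large amplitude and a small output. A filtered observability inequality assumes that such packets are absent. We must instead decide whether their output can imitate that of a low mode.

\section{Problem formulation}\label{s3}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain. Let $\omega\subset\Omega$ be open, with a boundary of measure zero. Let $m\in C^\infty(\R^d)$ be positive, and constant outside a compact set. Consider
\begin{equation}\label{pde}
m\,u_{tt}=\Delta u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad y=u|_\omega .
\end{equation}
Put $H=L^2(\Omega,m\,dx)$ and $\Lambda=(-m^{-1}\Delta)^{1/2}$. We write solutions as
$$u(t)=e^{it\Lambda}a^++e^{-it\Lambda}a^-,\qquad a=(a^+,a^-)\in\cX=H\times H .$$
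With $A=\operatorname{diag}(\Lambda,-\Lambda)$ and $\mathcal Ca=1_\omega(a^++a^-)$, the output on $(0,T)$ is
$$O_Ta=\mathcal Ce^{itA}a\in L^2((0,T)\times\omega,\,m\,dx\,dt).$$
The PDE is \emph{exactly observable in time $T$} if $\|a\|\le K\|O_Ta\|$ for some $K$ and all $a$. We fix an orthonormal basis of eigenvectors of $A$ and call its elements \emph{modes}.

The approximation is the standard scheme on $\Omega_h=\Omega\cap h\mathbb Z^d$,
\begin{equation}\label{ode}
m(x)u_{tt}(x)=\Delta_hu(x)=h^{-2}\sum_{|\tilde x-x|=h}\bigl(u(\tilde x)-u(x)\bigr),\qquad x\in\Omega_h .
\end{equation}
Here $u=0$ at all other nodes, and the output is the restriction to $\omega_h=\omega\cap h\mathbb Z^d$. The squared norm is $h^d\sum m|u|^2$. The objects $\Lambda_h,\cX_h,A_h,\mathcal C_h,O^h_T$ are defined as above. The spectrum of $\Lambda_h$ lies in $[c_0,C/h]$ with $c_0>0$. We denote by $\Pi_B$ the spectral projection of $A_h$ on $[-B,B]$.

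Grid functions are identified with piecewise constant functions. A sequence with bounded discrete Dirichlet energy is precompact in $L^2$, its limit points lie in $H^1_0(\Omega)$, and the energy is lower semicontinuous along it. Restrictions of functions in $C_c^\infty(\Omega)$ converge together with their energies. Hence $\Lambda_h^{-2}\to\Lambda^{-2}$ in norm, which gives two standard facts.
\begin{itemize}
\item If $a^h\to a$ strongly, or weakly, then $O^h_Ta^h\to O_Ta$ and $\Phi(A_h)a^h\to\Phi(A)a$ in the same sense, for every bounded continuous $\Phi$.
\item A mode $e$ with frequency $\lambda$ is the strong limit of unit vectors $e^h\in\Ran\Pi_{|\lambda|+1}$.
\end{itemize}
A \emph{space for estimation} $W$ is the span of finitely many modes, and $W^h$ is the span of the corresponding vectors $e^h$. The orthogonal projections on these spaces are $P_W$ and $P_{W^h}$.

\begin{definition}\label{d1}
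Let $M_h\in[1,\infty]$. Define
\begin{align*}
\epsilon_T(W)&=\inf\{\|O_Ta\|:\ \|P_Wa\|=1\},\\
\epsilon^h_T(W)&=\inf\{\|O^h_Ta\|:\ \|P_{W^h}a\|=1,\ \|a\|\le M_h\}.
\end{align*}
Their reciprocals are the unobservability indices of $W$ with an unknown remainder. The index is consistent if $\epsilon^h_T(W)\to\epsilon_T(W)$ as $h\to0$.
\end{definition}

\noindent{\bf Remark}. The number $M_h$ represents prior knowledge. The choice $M_h=1$ gives the discrete index of \cite{K}, and $M_h=\infty$ means that nothing is known about the remainder. From now on $M_h\to\infty$, and the value $\infty$ is allowed.\\

\noindent{\bf Remark}. Let $f\in L^2((0,T)\times\omega)$, extended by zero, and let $z$ solve
\begin{equation}\label{ctrl}
z_{tt}+\Lambda^2z=f,\qquad z=0\ \text{ for }t\le0 .
\end{equation}
If $O_T^*f=e$, Duhamel's formula gives
\begin{equation}\label{after}
z(t)=(2i\Lambda)^{-1}\bigl(e^{it\Lambda}e^+-e^{-it\Lambda}e^-\bigr),\qquad t\ge T .
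\end{equation}
So $-f$ drives the free wave (\ref{after}) exactly to rest, and we call $f$ a \emph{control for $e$}. By the Riesz theorem, the least norm of a control is $\sup_a|\langle a,e\rangle|/\|O_Ta\|$. For a mode this equals $1/\epsilon_T(\operatorname{span}\{e\})$. If the PDE is exactly observable, the unique control of least norm is the HUM control $O_T(O_T^*O_T)^{-1}e$. The same statements hold for the scheme with $M_h=\infty$.

\section{Observability in the presence of a remainder}\label{s4}
In this section $A_h$ is any self-adjoint operator on a Hilbert space $\cX_h$, and $\mathcal C_h$ is any bounded operator from $\cX_h$ to a Hilbert space. The theorem shows that a very crude estimate for all states makes the filtering of solutions unnecessary.

\begin{theorem}\label{t1}
Let $B_h\to\infty$ and $\log^+\|\mathcal C_h\|=o(B_h)$. Suppose that there are $K_1,T_1,\kappa>0$ such that, for small $h$,
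\begin{align}
\|b\|&\le K_1\|O^h_{T_1}b\| &&\text{for all } b\in\Ran\Pi_{B_h},\label{H1}\\
\|a\|&\le e^{\kappa B_h}\|O^h_{T_1}a\| &&\text{for all } a\in\cX_h.\label{H2}
\end{align}
If $L>22\kappa$ and $T\ge T_1+L$, then, uniformly for $a\in\cX_h$,
$$\|\Pi_{B_h/2}\,a\|\le(K_1+o(1))\,\|O^h_Ta\| .$$
\end{theorem}

The proof uses two lemmas. We write $\hat k(\lambda)=\int k(t)e^{-i\lambda t}dt$.

\begin{lemma}\label{l1}
Given $L>0$, for all large $B$ there is a function $k$ supported in $[-L/2,L/2]$ such that $|k|\le B$, $0\le\hat k\le1$ on $\R$, and
$$\hat k(\lambda)\le e^{-LB/22}\ \text{ for }|\lambda|\ge B,\qquad 1-\hat k(\lambda)\le e^{-LB/22}\ \text{ for }|\lambda|\le B/2 .$$
\end{lemma}

{\it Proof}. Let $n=\lfloor LB/(16e)\rfloor$. Let $q(\lambda)$ be the probability density proportional to $(\sin s/s)^{2n}$, where $s=L\lambda/(4n)$. Its inverse Fourier transform is supported in $[-L/2,L/2]$. Define $\hat k=q*1_{[-3B/4,\,3B/4]}$. Then $k$ is supported in the same interval, $0\le\hat k\le1$, and $|k|\le3B/(4\pi)$.

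Both quantities to be estimated are at most $\int_{|\lambda|\ge B/4}q$. On this set $|s|\ge e$. Since $\int(\sin s/s)^{2n}ds\ge cn^{-1/2}$, the integral is $O(e^{-2n})=O(e^{-LB/(8e)})$. Finally, $8e<22$. $\square$

\begin{lemma}\label{l2}
Let $0<L<T$, let $k$ be as in Lemma \ref{l1}, and let $a\in\cX_h$. Then $b=\Pi_B\hat k(A_h)a$ satisfies
\begin{align}
\|\mathcal C_he^{itA_h}b\|_{L^2(L/2,\,T-L/2)}&\le\|O^h_Ta\|+\sqrt T\,\|\mathcal C_h\|\,e^{-LB/22}\|a\|,\label{f1}\\
\|\Pi_{B/2}(a-b)\|&\le e^{-LB/22}\|a\|.\label{f2}
\end{align}
\end{lemma}

{\it Proof}. Extend $y=O^h_Ta$ by zero. For $L/2<t<T-L/2$ we have $(k*y)(t)=\mathcal C_he^{itA_h}\hat k(A_h)a$. Plancherel's theorem gives $\|k*y\|\le\|y\|$. The spectral theorem gives (\ref{f2}) and $\|\hat k(A_h)a-b\|\le e^{-LB/22}\|a\|$. This proves (\ref{f1}). $\square$\\

{\it Proof of Theorem \ref{t1}}. Apply Lemma \ref{l2} with $B=B_h$. By (\ref{H2}) and $L>22\kappa$, the terms containing $\|a\|$ in (\ref{f1}) and (\ref{f2}) are $o(1)\|O^h_Ta\|$. The group $e^{itA_h}$ is unitary and preserves $\Ran\Pi_B$, so (\ref{H1}) holds on every time interval of length at least $T_1$. Therefore $\|b\|\le(K_1+o(1))\|O^h_Ta\|$, and (\ref{f2}) completes the proof. $\square$

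\section{Wave equations in any dimension}\label{s5}
A \emph{ray} is the projection to $\R^d$ of a trajectory of the Hamiltonian $|\xi|^2-m(x)$ on its zero level.\\

\noindent{\bf Geometric Assumption}: The set $\Omega\setminus\omega$ is compact, and no ray stays in it for all time.\\

If $m$ is constant, every neighborhood of $\partial\Omega$ in $\Omega$ satisfies this assumption, however thin it is.

\begin{theorem}\label{t2}
Under the Geometric Assumption there are positive constants $\delta,K,T_1,L,C$, depending only on $\Omega,\omega,m$, with the following properties. The PDE is exactly observable in time $T_1$, and:

(a) For $T\ge T_1+L$ and small $h$,
\begin{equation}\label{main}
\|\Pi_{\delta/h}\,a\|\le K\|O^h_Ta\|\qquad\text{for all }a\in\cX_h .
\end{equation}
Equivalently, every $e\in\Ran\Pi_{\delta/h}$ has an exact control of norm at most $K\|e\|$.

(b) For $T\ge T_1+L$, every $W$ and every $M_h\to\infty$, including $M_h=\infty$,
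$$\frac{\epsilon_T(W)}{1+C/T}\le\epsilon_{T-L}(W)\le\liminf_{h\to0}\epsilon^h_T(W)\le\limsup_{h\to0}\epsilon^h_T(W)\le\epsilon_T(W).$$

(c) If $T>T_1$ and $h\log M_h\to0$, the index is consistent for every $W$.
\end{theorem}

The next two lemmas supply the hypotheses of Theorem \ref{t1}. We write $\mathbf e_1=(1,0,\dots,0)$.

\begin{lemma}\label{l3}
Suppose that every $x\in\Omega_h$ with $x+h\mathbf e_1\notin\Omega_h$ is observed. Then $\|a\|\le e^{C/h}\|O^h_1a\|$ for all $a\in\cX_h$.
\end{lemma}

{\it Proof}. Let $u$ be the solution with state $a$. If $x$ and $x^+=x+h\mathbf e_1$ both lie in $\Omega_h$, equation (\ref{ode}) at $x^+$ reads
$$u(x)=\bigl(m(x^+)(h\partial_t)^2+2d\bigr)u(x^+)-\sum_{|\tilde x-x^+|=h,\ \tilde x\ne x}u(\tilde x).$$
Every node on the right has a larger first coordinate than $x$. Let $n=O(1/h)$ be the number of grid hyperplanes $x_1=\mathrm{const}$ that meet $\Omega$. Induction from right to left gives, for every $x\in\Omega_h$,
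\begin{equation}\label{march}
u(x,t)=\sum_{j=0}^n\sum_{\tilde x\in\omega_h}c_j(x,\tilde x)(h\partial_t)^{2j}u(\tilde x,t),\qquad\sum_{j,\tilde x}|c_j(x,\tilde x)|\le(4d+\max m)^n .
\end{equation}

Let $\chi$ be the convolution of $2n+3$ uniform probability densities on $[0,1/(2n+3)]$. It is supported in $[0,1]$, and $|\chi^{(j)}|\le(C/h)^{j+1}$ for $j\le2n+1$. If $\varphi$ is a unit eigenvector of $\Lambda_h$ with eigenvalue $\lambda$, then
$$\pm2i\lambda\langle a^\pm,\varphi\rangle=\int\chi(t)e^{\mp i\lambda t}(\partial_t\pm i\lambda)\langle u(t),\varphi\rangle\,dt .$$
Insert (\ref{march}) and move all derivatives onto $\chi e^{\mp i\lambda t}$. Because $\lambda\le C/h$, each factor $h\partial_t$ costs only a constant. Because $\lambda\ge c_0$, we get $|\langle a^\pm,\varphi\rangle|\le e^{C/h}\|O^h_1a\|$. Now sum over the $O(h^{-d})$ eigenvectors. $\square$

\begin{lemma}\label{l4}
Under the Geometric Assumption there are $\delta,K_1>0$ and $T_1\ge1$ such that (\ref{H1}) holds with $B_h=2\delta/h$ for small $h$.
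\end{lemma}

{\it Proof}. We first show that, for some $\delta,C>0$ and all small $h$,
\begin{equation}\label{res}
\|u\|\le C\left(\frac{\|(\Lambda_h^2-\lambda^2)u\|}{1+\lambda}+\|1_{\omega_h}u\|\right),\qquad0\le\lambda\le3\delta/h .
\end{equation}
If this fails, there is a sequence with $h\to0$, $h\lambda\to0$ and $\|u\|=1$ along which the expression in parentheses tends to zero. Then $\|\nabla_hu\|=O(1+\lambda)$, where $\nabla_h$ is the difference gradient. Summation by parts in $\sum\chi_1\bar u\,\Delta_hu$, with $0\le\chi_1\in C_c^\infty(\omega)$, shows that the norm of $\nabla_hu$ on any compact subset of $\omega$ is $o(1+\lambda)$.

Take $\chi\in C_c^\infty(\Omega)$ equal to one near $\Omega\setminus\omega$, and put $v=\chi u$. On the whole lattice,
\begin{equation}\label{quasi}
\|v\|\to1,\qquad\|1_{\omega_h}v\|\to0,\qquad\|(\Delta_h+\lambda^2m)v\|=o(1+\lambda).
\end{equation}
If $\lambda$ is bounded along a subsequence, a further subsequence converges to a nonzero compactly supported solution of $\Delta v+\lambda^2mv=0$ in $\R^d$. This contradicts unique continuation.

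So we may assume $\hbar=1/\lambda\to0$. Let $V=Iv$ be the interpolant of $v$ whose Fourier transform is supported in $[-\pi/h,\pi/h]^d$. Then $\|V\|_{L^2}\asymp1$ and $\|\hbar\nabla V\|_{L^2}=O(1)$. If $\psi\in C_c^\infty(\R^d)$, and $\vartheta$ is smooth and constant outside a compact set, then
\begin{equation}\label{alias}
\psi(\hbar D)\bigl(I(\vartheta v)-\vartheta V\bigr)=O(h^\infty)\quad\text{in }L^2 .
\end{equation}
Indeed, on that cube the Fourier transform of $I(\vartheta v)$ is the periodization of the Fourier transform of $\vartheta V$. Since $h\lambda\to0$, the frequencies folded onto the support of $\psi(\hbar\,\cdot)$ are at distance at least $\pi/(2h)$ from the support of $\hat V$.

Choose $\vartheta$ to vanish exactly on $\Omega\setminus\omega$. By (\ref{quasi}), (\ref{alias}) and the gradient bound, $\vartheta V\to0$ in $L^2$. Hence a semiclassical measure $\mu$ of the sequence $V$ is nonzero and is carried by $\{x\in\Omega\setminus\omega\}$. The choice $\vartheta=m$ gives
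$$\psi(\hbar D)\bigl(p(\hbar D)-m\bigr)V=o(\hbar),\qquad p(\xi)=\sum_j\frac4{(h\lambda)^2}\sin^2\frac{h\lambda\xi_j}2 .$$
The real symbol $p$ tends to $|\xi|^2$ locally uniformly with all derivatives. The usual product and commutator identities with compactly supported symbols \cite[Chapter 5]{Zw} therefore show that $\mu$ is carried by $\{|\xi|^2=m\}$ and is invariant under the Hamiltonian flow. Thus $\Omega\setminus\omega$ contains a complete ray. This contradiction proves (\ref{res}).

Next let $b\in\Ran\Pi_{2\delta/h}$ and $\lambda\ge0$. Let $u$ be the spectral component of $b^+$ on $\{|\Lambda_h-\lambda|\le1\}$. Then
$$\|b^+-u\|+\|b^-\|+\frac{\|(\Lambda_h^2-\lambda^2)u\|}{1+\lambda}\le C\|(A_h-\lambda)b\| .$$
If $u\ne0$, then $\lambda\le3\delta/h$ and (\ref{res}) applies. Negative $\lambda$ is treated symmetrically. Hence
$$\|b\|\le C\bigl(\|(A_h-\lambda)b\|+\|\mathcal C_hb\|\bigr)\qquad\text{for all }\lambda\in\R .$$
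Apply this to the Fourier transform of $\chi(t/T_1)e^{itA_h}b$, where $0\ne\chi\in C_c^\infty(0,1)$. Plancherel's theorem gives $T_1^{1/2}\|b\|\le CT_1^{-1/2}\|b\|+C\|O^h_{T_1}b\|$. For large $T_1$ this is (\ref{H1}). $\square$\\

{\it Proof of Theorem \ref{t2}}. Lemma \ref{l3} applies for small $h$, because $\Omega\setminus\omega$ is compact. Lemmas \ref{l3} and \ref{l4} give (\ref{H1}) and (\ref{H2}) with $B_h=2\delta/h$ and some $\kappa$. Take $L=23\kappa$. Then (a) follows from Theorem \ref{t1}.

Passing to the limit in (\ref{H1}) gives $\|a\|\le K_1\|O_{T_1}a\|$, first for finite sums of modes and then for all $a$. Let $0<L'\le T-T_1$. Using this inequality on consecutive intervals, and $\|\mathcal C\|^2\le2$, we obtain
\begin{equation}\label{cont}
\|O_Ta\|^2\le\left(1+\frac{2L'K_1^2}{\lfloor(T-L')/T_1\rfloor}\right)\|O_{T-L'}a\|^2 .
\end{equation}
With $L'=L$, this is the first inequality in (b).

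Every $a$ with $\|P_Wa\|=1$ is a strong limit of states $a^h$ with $\|P_{W^h}a^h\|=1$. They satisfy $\|a^h\|\le M_h$ for small $h$. This proves the last inequality in (b), for every $T>0$.

For the remaining inequality, let $a^h$ attain $\epsilon^h_T(W)$ up to $o(1)$. Its output is bounded. Let $b^h$ be given by Lemma \ref{l2} with $B=B_h$. By (\ref{H2}), the error terms in (\ref{f1}) and (\ref{f2}) tend to zero. By (\ref{H1}), $b^h$ is bounded. Take a subsequence that realizes the lower limit and along which $b^h\rightharpoonup b$. Since $W^h\subset\Ran\Pi_{B_h/2}$, (\ref{f2}) gives $\|P_Wb\|=1$. The space $W$ is invariant under $e^{itA}$. Therefore
$$\epsilon_{T-L}(W)\le\|\mathcal Ce^{itA}b\|_{L^2(L/2,\,T-L/2)}\le\liminf\epsilon^h_T(W).$$

In case (c) we have $\|a^h\|\le e^{o(1/h)}$. The error terms then tend to zero with any $L'\in(0,T-T_1]$ in place of $L$. Hence $\liminf\epsilon^h_T(W)\ge\epsilon_{T-L'}(W)$. Let $L'\to0$ and use (\ref{cont}). $\square$

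\section{The inconsistency of observability}\label{s6}
We now show that the lower bound in Theorem \ref{t2}(b) cannot be raised to $\epsilon_T(W)$. The obstruction is local, and the Geometric Assumption is not needed for it. Write $x=(x_1,x')$.\\

\noindent{\bf Tangency Assumption}: There is a point of $\Omega\cap\partial\omega$, taken as the origin, and a ball $\{|x|<R\}\subset\Omega$ on which $m$ is constant. After a permutation and reflection of the axes,
$$\omega\cap\{|x|<R\}\subset\{x_1\le g(|x'|)\},\qquad g(0)=0,\quad g(s)=o(s)\ \text{ as }s\to0 .$$

Suppose that $\Omega\setminus\omega$ is the closure of a nonempty $C^1$ open set, and that $m$ is constant near its boundary. Then the assumption holds at any point of this set where $x_1$ is smallest.

\begin{theorem}\label{t3}
Suppose that the Tangency Assumption holds and that the PDE is exactly observable in time $T$. Given $\gamma>0$, there are infinitely many modes $e$ with the following properties.

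(a) For $W=\operatorname{span}\{e\}$, along every sequence $h\to0$ with $M_h\ge e^{\gamma/h}$,
$$\limsup\epsilon^h_T(W)<\epsilon_T(W).$$

(b) No sequence of exact controls for $e^h$, with $h\to0$, converges weakly to the HUM control for $e$.
\end{theorem}

Together with Theorem \ref{t2}(c), this gives a criterion.

\begin{corollary}\label{c1}
Suppose that both assumptions hold, $T>T_1$ and $M_h\to\infty$. The index is consistent for every $W$ if and only if $h\log M_h\to0$.
\end{corollary}

We rescale time so that $m=1$ on the ball. After decreasing $R$, we may assume that $g$ is nondecreasing and $0\le g(s)\le s/2$. The origin need not be a node. The key lemma says that a limit of discrete controls cannot act promptly on the unobserved side of the origin.

\begin{lemma}\label{l5}
There are $c\in(0,1]$, depending only on $T,R,d$, and $w_0>0$, depending also on $\gamma$, with the following property. Let $f^h\rightharpoonup f$ along a sequence $h\to0$, and suppose that
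$$(O^h_T)^*f^h=e^h+\tilde e^h,\qquad e^h\in\Ran\Pi_{\lambda_0},\qquad\|\tilde e^h\|\le e^{-\gamma/h},$$
where $\lambda_0$ is fixed. Then, for $0<w<w_0$, the solution $z$ of (\ref{ctrl}) vanishes on
$$Z_w=\{g(6w)<x_1<w,\ \ |x'|<w,\ \ 0<t<cw\}.$$
\end{lemma}

The set $Z_w$ comes within distance $o(w)$ of $\omega$ and lasts for a time $cw$. So the conclusion is not a consequence of the finite speed of propagation.\\

{\it Proof}. Let $z^h$ be the discrete solution of (\ref{ctrl}) with source $f^h$. The norms of $z^h(t)$ and $z^h_t(t)$ are bounded uniformly in $h$ and $t$, and $z^h\rightharpoonup z$ on bounded time intervals.

Fix $w\le\min(1,R_0)$, where $R_0=R/10$. Let $x_1=r$ be a grid hyperplane with $g(6w)<r<w$, and let $|y'|<w$. Define the entire functions
$$S(\zeta)=\int_0^\infty\sum_{x'}z^h(r,x',t)\exp\left(-\frac{|x'-y'|^2}{2wh}-\frac{(t-\zeta)^2}{2h}\right)dt,\qquad F(\zeta)=e^{\zeta^2/(2h)}S(\zeta).$$
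For some fixed $p$ and small $h$,
\begin{equation}\label{triv}
|S(\zeta)|\le h^{-p}e^{(\operatorname{Im}\zeta)^2/(2h)}\ \text{ for all }\zeta,\qquad|F(\zeta)|\le h^{-p}\ \text{ for }\operatorname{Re}\zeta\le0 .
\end{equation}
We shall improve the second bound on a segment of the imaginary axis, and then carry the improvement to real $\zeta$. If $d=1$, the variables $x',y',\eta$ are omitted.

\emph{Step 1. A slow test wave.} Define $\theta(\eta,\sigma)$ by
$$4\sin^2(\theta/2)=\sigma^2-\sum_{j=2}^d4\sin^2(\eta_j/2),\qquad\theta(0,\sigma)=2\arcsin(\sigma/2).$$
At $\eta=0$ we have $\nabla_\eta\theta=0$, and $\partial_\sigma\theta\to\infty$ as $\sigma\uparrow2$. We can therefore choose $\sigma_1\in(1,2)$ and $\beta\in(0,1/10)$ as follows. On the complex set $|\eta|\le2\beta$, $|\sigma-\sigma_1|\le3\beta$, the function $\theta$ is holomorphic, it is real at real points, and
\begin{equation}\label{slow}
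\sin\theta\ne0,\qquad|\nabla_\eta\theta|\le1,\qquad\operatorname{Re}\partial_\sigma\theta\ge(T+2)/R_0 .
\end{equation}
These choices do not depend on $w$. Let $\sigma_0\in J=[\sigma_1-\beta,\sigma_1+\beta]$. We call a quantity \emph{negligible} if it is $O(h^{-p}e^{-\beta^2w/(4h)})$ for some $p$, uniformly in $r,y',\sigma_0$.

Put $X=x_1-r$ and $Y=x'-y'$. Let $E=0$ for $X<0$. For $X\ge0$ let
$$E(x,t)=\iint_{|\eta|\le\beta,\ |\sigma-\sigma_0|\le\beta}\frac{\sin(\theta X/h)}{\sin\theta}\,\exp\frac{i\eta\cdot Y+i\sigma t-\frac w2\,\eta\cdot\eta-\frac12(\sigma-\sigma_0)^2}{h}\,d\eta\,d\sigma .$$
The function $(\partial_t^2-\Delta_h)E$ vanishes at all nodes with $X\ne0$. At $X=0$ it equals $-h^{-2}E|_{X=h}$, which is a truncated Gaussian integral. Up to a negligible error, therefore,
\begin{equation}\label{src}
(\partial_t^2-\Delta_h)E=-C_wh^{d/2-2}\,1_{X=0}\,\exp\left(-\frac{|Y|^2}{2wh}-\frac{t^2}{2h}+\frac{i\sigma_0t}h\right),\qquad C_w>0 .
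\end{equation}

We claim that $E$ is negligible for $0\le t\le T+1$ if $|Y|\ge X+w$ or $X\ge R_0$. Split the sine into two exponentials, with phases $\pm\theta X+\eta\cdot Y+\sigma t$.

In the first case, deform $\eta$ to $\eta+isY/|Y|$ with $s=\beta-|\eta|$. This is justified by Cauchy's theorem on each chord parallel to $Y$. By (\ref{slow}), $|\operatorname{Im}\theta|\le s$. So $h$ times the real part of the exponent is at most
$$-s(|Y|-X)+\frac w2(s^2-|\eta|^2)\le-\frac w2(s^2+|\eta|^2)\le-\frac{w\beta^2}4 .$$
In the second case, deform $\sigma$ to $\sigma\pm is$ with $s=\beta-|\sigma-\sigma_0|$, using the sign that appears in the phase. By (\ref{slow}), the imaginary part of the phase is at least $s(T+2-t)\ge s$. The same calculation gives the bound $-\beta^2/4$. The claim follows.

\emph{Step 2. $F$ is negligible on $iJ$.} Let
$$\Sigma=\{0\le X\le2R_0,\ |Y|\le X+2w\}.$$
This set lies in $\{|x|<R\}$. It is disjoint from $\omega$, because $|x'|\le X+3w$ on $\Sigma$ and
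$$g(X+3w)\le\max\{X,\,g(6w)\}<X+r .$$
Thus $z^h_{tt}=\Delta_hz^h$ at the nodes of $\Sigma$. For $\tau\in[T,T+1]$, Green's formula gives
$$\int_0^\tau\sum_xz^h\,(\partial_t^2-\Delta_h)(1_\Sigma E)\,dt=\Gamma(\tau),\qquad\Gamma=\sum_{x\in\Sigma}(z^hE_t-z^h_tE).$$
The commutator of $\Delta_h$ and $1_\Sigma$ contributes a negligible term. Indeed, $E=0$ for $X\le0$, and $E$ is negligible near the rest of $\partial\Sigma$. The tails of the Gaussian in (\ref{src}) for $|Y|>2w$ or $t>T$ are also negligible if $w_0$ is small. Hence, uniformly in $\tau$,
\begin{equation}\label{green}
F(i\sigma_0)=-C_w^{-1}h^{2-d/2}\,\Gamma(\tau)+\text{negligible}.
\end{equation}

For $t\ge T$, the solution $z^h$ is given by the discrete form of (\ref{after}). The contribution of $\tilde e^h$ to $\Gamma$ is negligible if $\beta^2w_0/4\le\gamma$. The contribution of $e^h$ is a superposition of functions $e^{i\nu\tau}$ with $\nu\ge(1-2\beta)/h-\lambda_0\ge1/(2h)$. Its coefficients have total mass $O(h^{-p})$.

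Take $k$ from Lemma \ref{l1} with $L=1$ and $B=1/(2h)$. Multiply (\ref{green}) by $k(\tau-T-\frac12)$ and integrate. The contribution of $e^h$ becomes $O(h^{-p}e^{-1/(44h)})$, while $\int k\ge1/2$. Therefore $F(i\sigma_0)$ is negligible.

\emph{Step 3. Passage to real $\zeta$.} In the left half plane, the harmonic measure of $iJ$ at a point with $|\zeta|\le1$ is at least a constant times $|\operatorname{Re}\zeta|$. By Step 2, (\ref{triv}) and the two-constants theorem,
\begin{equation}\label{gain}
h\log|S(\zeta)|\le\tfrac12|\zeta|^2-c_1w|\operatorname{Re}\zeta|+o(1)\qquad(|\zeta|\le1,\ \operatorname{Re}\zeta\le0).
\end{equation}
Here $c_1\in(0,1]$ depends only on $\beta$.

Let $\varrho=c_1w/18$. On the circle $|\zeta|=\varrho$, the subharmonic function $h\log|S|$ is at most $\varrho^2/2+o(1)$, by (\ref{triv}). On the third of the circle where $\operatorname{Re}\zeta\le-\varrho/2$, (\ref{gain}) improves this bound by $c_1w\varrho/2$. By Harnack's inequality, this arc has harmonic measure at least $1/9$ at every point with $|\zeta|\le\varrho/2$. At such points
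$$h\log|S(\zeta)|\le\frac{\varrho^2}2-\frac{c_1w\varrho}{18}+o(1)=-\frac{\varrho^2}2+o(1).$$

For real $\zeta$, up to a constant times a power of $h$, $S(\zeta)$ is the value at $(r,y',\zeta)$ of a Gaussian mollification of $z^h$ in $(x',t)$ on the scale $\sqrt h$. These mollifications converge to $z$ as distributions. We have shown that they tend to zero uniformly on $Z_w$, with $c=c_1/36$. $\square$\\

{\it Proof of Theorem \ref{t3}}. Since $c$ does not depend on $w$, we can fix $w<w_0$ with $g(6w)<cw/8$ and $t_1=cw/2<T$. Let $Q$ be the ball with center $(3cw/16)\mathbf e_1$ and radius $cw/32$. Then $Q\times(0,cw)\subset Z_w$. Choose $x^*\in\omega$ with $|x^*|<cw/4$. Every point of $Q$ is at distance less than $t_1$ from $x^*$.

For $e\in\cX$, let $\Xi e\in L^2(Z_w)$ be the restriction of the solution of (\ref{ctrl}) driven by the HUM control for $e$. The operator $\Xi$ is bounded. First we prove that its rank is infinite.

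Let $u$ solve (\ref{pde}) with $u(t_1)=u_0\in C_c^\infty(Q)$ and $u_t(t_1)=0$. Let $a$ be its state and let $e=O_T^*O_Ta$. The HUM control for $e$ is $1_\omega u$. If $\Xi e=0$, then
$$\int_0^{t_1}\!\!\int_\omega m|u|^2\,dx\,dt=\int_\Omega m\,(z_t\bar u-z\bar u_t)(t_1)\,dx=0 .$$
Since $u$ is even about $t_1$, it vanishes on $\omega\times(0,2t_1)$. The speed is one on the ball $|x-x^*|<t_1$, so Holmgren's theorem gives $u(t_1)=0$ on that ball. Hence $u_0=0$. The linear map $u_0\mapsto\Xi e$ is therefore injective, and $\Xi$ has infinite rank.

It follows that $\Xi e\ne0$ for infinitely many modes $e$. For these modes, (b) is immediate from Lemma \ref{l5}.

Suppose that (a) fails for one of them. Then $\liminf\epsilon^h_T(W)\ge\epsilon_T(W)>0$ along a subsequence. Definition \ref{d1} implies
$$|\langle a,e^h\rangle|^2\le\frac{\|O^h_Ta\|^2}{\epsilon^h_T(W)^2}+\frac{\|a\|^2}{M_h^2}\qquad\text{for all }a\in\cX_h .$$
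By the Riesz theorem there are $f^h$ and $\tilde e^h$ with
$$(O^h_T)^*f^h=e^h+\tilde e^h,\qquad\|f^h\|\le1/\epsilon^h_T(W),\qquad\|\tilde e^h\|\le1/M_h\le e^{-\gamma/h}.$$
A weak limit point $f$ is a control for $e$ with $\|f\|\le1/\epsilon_T(W)$. So $f$ is the HUM control. Lemma \ref{l5} now gives $\Xi e=0$, a contradiction. $\square$

\section{Examples}\label{s7}
\noindent{\bf Example 1} (extra time is necessary). Let $m=1$, let $\Omega$ be a ball, and let $\Omega\setminus\omega$ be a smaller concentric closed ball of diameter $\ell$. The PDE is exactly observable for every $T>\ell$ \cite{BLR}, and (\ref{main}) holds for large $T$. We show that there is $\ell'>\ell$ such that (\ref{main}) fails for $\ell<T<\ell'$, whatever $\delta$ and $K$ are.

Take the origin at the point of the small ball where $x_1$ is least. Choose $c,w,t_1,Q$ as in the proof of Theorem \ref{t3} for the time $\ell+1$, with $t_1<\ell$. Put $\ell'=\ell+cw/4$. Suppose that (\ref{main}) holds for some $T\in(\ell,\ell')$. Extend the discrete controls by zero and apply Lemma \ref{l5}. Every finite sum of modes $e$ then has a control with $\|f\|\le K\|e\|$ and $z=0$ on $Z_w$. By weak compactness, so does every $e\in\cX$.

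Let $0\ne\chi\in C_c^\infty(Q)$ be supported close to the center of $Q$. Let $u_n$ solve (\ref{pde}) and have the same Cauchy data at $t_1$ as
$$\chi\bigl(x-(t-t_1)\mathbf e_1\bigr)\,e^{in(x_1-t)} .$$
For $t_1\le t\le T$, this function is supported in the small ball and solves the wave equation up to $O(1/n)$ in $H^{-1}$. Hence $u_n\to0$ in $L^2((t_1,T)\times\omega)$, while the state $a_n$ satisfies $\|a_n\|\asymp1$. Let $f_n$ be a control as above for $e=a_n$. In the identity $\|a_n\|^2=\langle O_Ta_n,f_n\rangle$, the integral over $(0,t_1)$ vanishes by Green's formula, because $z=z_t=0$ on $Q$ at time $t_1$. The integral over $(t_1,T)$ tends to zero. This is a contradiction.\\

\noindent{\bf Example 2} (boundary sensors). Take $m=1$ on a square fitted to the grid, and use the discrete energy norm. Let the output be the discrete normal derivative on the right and upper sides. Zuazua \cite{Z99} proved that, for some $\delta$ and $T_1$, this output on $(0,T_1)$ bounds the energy uniformly in $h$ for all solutions with frequencies at most $2\delta/h$. This is (\ref{H1}). The last column of nodes is observed, so Lemma \ref{l3} gives (\ref{H2}); the changes of norm cost only powers of $h$. By Theorem \ref{t1}, for large $T$ the energy in the frequencies up to $\delta/h$ is uniformly observable for \emph{all} solutions of the scheme.\\

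\noindent{\bf Example 3} (a consistent equation). Consider the Schr\"odinger equation $imu_t=\Delta u$ under the Geometric Assumption. Here $A_h=\Lambda_h^2$ and $\mathcal C_h=1_{\omega_h}$. Apply (\ref{res}) to the spectral component of a state on $\{|\Lambda_h^2-\nu|\le c_0^2/2\}$, $\nu\in\R$. As in Lemma \ref{l4}, this gives (\ref{H1}) with $B_h=\delta^2/h^2$ and some $T_1$.

The proof of Lemma \ref{l3}, with $h^2\partial_t$ in place of $(h\partial_t)^2$ and the test function $\chi e^{-i\lambda^2t}$, again gives the constant $e^{C/h}$. This is now $e^{o(B_h)}$, so (\ref{H2}) holds for every $\kappa>0$. The proof of Theorem \ref{t2}(b) then applies with arbitrarily small $L$. Hence the index is consistent for every $T>T_1$, even with $M_h=\infty$.

\section{Conclusions}
When the observed region surrounds the domain and meets every ray, the low modes of a finite difference wave equation remain uniformly observable in the presence of an arbitrary remainder. For long records, the asymptotic relative error of the computed index is $O(1/T)$. Under the Tangency Assumption, this error is nonzero for infinitely many modes at every such $T$. A growing prior bound removes it exactly when the bound is subexponential in $1/h$.

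The times $T_1$ and $L$ obtained here are not claimed to be sharp. We have not shown that the index with $M_h=\infty$ has a limit. It also remains open whether (\ref{main}) holds for every region that satisfies the geometric control condition of \cite{BLR}.

\end{document}
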